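# Sharp Worst-Case Error Rates for Noisy Tensor Completion via Triple Nonconvex Nonsmooth Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triple nonconvex nonsmooth rank (TNNR) model refines the tubal nuclear norm (TNN) by applying concave functions to the singular values of each Fourier slice, and one more concave function to their sum. We show that this outer function can cost a polynomial factor in accuracy. We consider $n\times n\times n_3$ tensors of tubal rank at most $r$, with entries bounded by a multiple of the noise level, sampled at random in Gaussian noise. At a fixed sampling rate and under mild size conditions, we determine the order of the worst-case squared error of optimally tuned global minimizers, for arbitrary concave layers. When entries are missing, the upper bounds use an added penalty on out-of-range values; the lower bounds hold with or without it.

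For $\rho(t)=t^{2/3}$, the function used in the TNNR experiments, the error is $(n/r)^{9/23}$ times the minimax rate, which TNN attains. For this function and three frontal slices, the error decays with the sample size $m$ as $m^{-14/23}$ instead of $m^{-1}$. A fixed outer function is rate optimal at all sizes and noise levels if and only if it is comparable to a linear function. At a fixed sampling rate, the lower bound for power functions also applies to the inertial TNNR algorithm started from the zero-filled data.

**Index Terms.** Tensor completion, nested concave penalty, tubal nuclear norm, lower bound, minimax rate.

## I. INTRODUCTION

The tensor singular value decomposition [2] reduces a third order tensor to a family of matrices, its Fourier slices. Their largest rank is the tubal rank, and their average nuclear norm is the TNN [3]. Since TNN shrinks all singular values equally, many authors replace it by concave penalties in order to reduce the bias.

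Zhang et al. [4] composed two concave functions for matrices. Yu [1] added a third one for tensors and obtained the TNNR penalty

$$R(\mathcal X)=\sum_{k=1}^{n_3}\rho_2\Big(\sum_{i}\rho_1\big(\rho(\sigma_i^k)\big)\Big),\tag{1}$$

where $\sigma_i^k$ is the $i$-th singular value of the $k$-th Fourier slice. The outer function $\rho_2$ gives each slice an adaptive weight. In [1] the three functions are taken equal, an inertial reweighted algorithm is shown to converge to stationary points, and experiments with $\rho(t)=t^{2/3}$ give better reconstructions than TNN. It is natural to ask whether this convergence theory can be strengthened to an accuracy guarantee as good as that of TNN.

Three lines of work come close to this question. First, error bounds are known for the nuclear norm [5], [6], Schatten quasi-norms [7], TNN [8], and nonconvex tensor penalties [9], [10]. These penalties are sums over singular values, so they have no outer function. Second, nested penalties appear in group variable selection [11], [12] and as the tensor $\ell_p$-Schatten-$q$ quasi-norm [13]. The statistical difficulty of the associated parameter sets is studied in [13], [14], but this does not determine the error of the penalized estimator on tensors of low tubal rank. Third, lower bounds for penalized least squares are known for separable penalties on specially constructed designs [15] and for convex penalties [16]. For nonconvex penalties, [15] exhibits bad local minimizers. To our knowledge, the error of the global minimizers of a nested spectral penalty has not been determined.

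We determine it, and the answer to the question is negative. The contributions are the following.

1. For all concave layers and a fixed sampling rate, we characterize the worst-case error over bounded tensors of low tubal rank by one scalar equation. The lower bound allows any data-driven regularization parameter. The matching upper bound uses a penalty on out-of-range values, unless all entries are observed.
2. For power functions we also find the sharp dependence on the sampling rate, provided that $n_3\le3$ or that tubes contain at least logarithmically many samples on average. At a fixed sampling rate, we extend the lower bound to the algorithm of [1] started from the zero-filled data.
3. For smooth unbounded $\rho$ whose slope tends to zero, we prove a lower bound for all stationary points. It concerns tensors of tubal rank one with no bound on their entries.

The mechanism is that the outer function gives a discount to slices of high rank. A parameter large enough to reject a slice full of noise must then also reject low rank signals far above the noise. This is related to the dimension jump in model selection [17]. The third result rests on an observation recorded in [12]: one large coefficient lowers the threshold for its whole group.

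Section II fixes the notation. Section III states the results, and Section IV evaluates them for common penalties. The theorems are proved in the appendices.

## II. NOTATIONS AND PRELIMINARIES

### A. Notations

Tensors are real, of size $n\times n\times n_3$ with $n\ge2$, and $N=n^2n_3$. Fixing the first index gives a horizontal slice, fixing the second gives a lateral slice, and fixing both gives a tube. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_2$ for the spectral norm of a matrix. The letters $c,C$ denote positive constants that may change from line to line.

### B. Tubal rank and TNN

Let $\bar X^{(k)}$ be the $k$-th frontal slice of the unnormalized discrete Fourier transform of $\mathcal X$ along its tubes. Its singular values are $\sigma_1^k\ge\dots\ge\sigma_n^k$.

**Definition 2.1** ([2], [3]). The tubal rank, the TNN and the tensor spectral norm are

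$$\operatorname{rank}_t\mathcal X=\max_k\operatorname{rank}\bar X^{(k)},\qquad \|\mathcal X\|_*=\frac1{n_3}\sum_{k,i}\sigma_i^k,\qquad\|\mathcal X\|_{\rm op}=\max_k\sigma_1^k.$$

Parseval's identity gives

$$\|\mathcal X\|^2=\frac1{n_3}\sum_{k,i}(\sigma_i^k)^2,\qquad|\langle\mathcal W,\mathcal X\rangle|\le\|\mathcal W\|_{\rm op}\|\mathcal X\|_*.\tag{2}$$

If a set $J$ of frequencies is closed under conjugation, $\mathcal X_J$ denotes the real tensor obtained by setting the other Fourier slices to zero. The map $\mathcal X\mapsto\mathcal X_J$ is an orthogonal projection.

### C. Known inequalities

A nondecreasing concave function $g$ on $[0,\infty)$ with $g(0)=0$ is subadditive and satisfies

$$\min\{1,u\}\,g(t)\le g(ut)\le\max\{1,u\}\,g(t),\qquad u,t\ge0.\tag{3}$$

We use three matrix inequalities [19]:

- Mirsky: $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|^2$.
- Weyl: $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$.
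- Rotfel'd: $A\mapsto\sum_i\sigma_i(A)^a$ is subadditive for $0<a\le1$.

**Lemma 2.1** ([20, Theorem 3.1]). Let an $n\times n$ matrix $Z$ have independent $N(0,v_{ij})$ entries. Suppose all row and column sums of $(v_{ij})$ are at most $v$. Then $\mathbb E\|Z\|_2\le C\big(\sqrt v+\sqrt{\max_{ij}v_{ij}\log n}\big)$ for an absolute constant $C$.

**Lemma 2.2** ([21, Lemma 5]). Let $\eta_e$ be independent uniform signs, let the functions $f_e:\mathbb R\to\mathbb R$ be $l_e$-Lipschitz, and let $g$ be any function on a set $S$ of vectors. Then

$$\mathbb E\sup_{x\in S}\Big[g(x)+\sum_e\eta_ef_e(x_e)\Big]\le\mathbb E\sup_{x\in S}\Big[g(x)+\sum_e\eta_el_ex_e\Big].$$

**Lemma 2.3** ([22]). For every $n_3$ there is $w\in\{\pm1\}^{n_3}$ whose discrete Fourier coefficients all have modulus at most $5\sqrt{n_3}$.

## III. ERROR RATES OF TNNR MINIMIZATION

### A. Problem Formulation

We observe the entries of $\mathcal Y=\mathcal M+\nu\mathcal G$ on a set $\Omega$ of size $m$. Here $\nu>0$, and $\mathcal G$ has independent standard normal entries. The operator $P$ keeps the entries in $\Omega$ and sets the others to zero. The nominal sampling rate is $q\in(0,1]$. *Bernoulli sampling* means that each entry belongs to $\Omega$ with probability $q$, independently of everything else.

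Put $\phi=\rho_1\circ\rho$ and $\psi=\rho_2$. Then (1) reads $R(\mathcal X)=\sum_k\psi(T_k(\mathcal X))$, where $T_k(\mathcal X)=\sum_i\phi(\sigma_i^k)$. The following assumption is in force throughout.

**Assumption 3.1.** The functions $\phi,\psi:[0,\infty)\to[0,\infty)$ are continuous, concave and nondecreasing, and they vanish exactly at $0$. They may depend on the sizes, the rank bound, $q$ and $\nu$, but not on the data.

Define

$$d=qnn_3,\qquad D=\min\{n,d\},\qquad L=d/D=\max\{1,qn_3\},\qquad\tau=\nu\sqrt{nn_3/q}.$$

Thus $\tau$ is the scale of the largest singular values of the rescaled noise $q^{-1}\nu P\mathcal G$. A tensor with $L$ nonzero Fourier slices of rank $D$ has about as many parameters as there are samples. Note that

$$\nu\sqrt d=q\tau,\qquad\nu^2N=qn\tau^2=LD\tau^2/n_3.\tag{4}$$

The rank bound $r$ always satisfies $1\le r\le D$. The *critical strength* $s_*$ and the number $\omega$ are defined by

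$$\frac{rs_*^2}{\psi(r\phi(s_*))}=\frac{D\tau^2}{\psi(D\phi(\tau))}=\omega.\tag{5}$$

At this strength, a signal slice of rank $r$ and a noise slice of rank $D$ have the same energy per unit of penalty. We set $\lambda_0=q\omega/n_3$.

**Lemma 3.1.** Equation (5) has a unique solution $s_*>0$, and $\tau\le s_*\le\tau\sqrt{D/r}$. Moreover,

$$\omega\psi(r\phi(s))\ge rss_*\quad(0\le s\le s_*),\qquad\omega\psi(r\phi(s))\le rs_*^2+rss_*\quad(s\ge0).\tag{6}$$

With $\ell(t)=\psi(t)/t$ and $\chi=\ell(r\phi(\tau))/\ell(D\phi(\tau))$, we have $\chi\le s_*^2/\tau^2\le\chi^2$.

*Proof.* By (3), applied to $g(s)=\psi(r\phi(s))$, the continuous function $rs^2/g(s)$ is strictly increasing. It is at most $\omega$ at $s=\tau$, because $\ell$ is nonincreasing. It is at least $\omega$ at $s=\tau\sqrt{D/r}$, because there $r\phi(s)\le D\phi(\tau)$. The bounds (6) follow from (3). Finally, $s_*^2/\tau^2=\chi\,g(s_*)/g(\tau)$ and $1\le g(s_*)/g(\tau)\le s_*/\tau$. ∎

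Fix $\kappa\ge1$ and let

$$\mathbb B=\{\mathcal X:\|\mathcal X\|_\infty\le\kappa\nu\},\qquad\mathbb M_r=\{\mathcal M\in\mathbb B:\operatorname{rank}_t\mathcal M\le r\}.$$

We study the problem

$$\min_{\mathcal X}\ F_\lambda(\mathcal X):=\lambda\big(R(\mathcal X)+h(\mathcal X)\big)+\|P(\mathcal X-\mathcal Y)\|^2,\tag{7}$$

where either $h=0$ or $h=h_0:=(q/\lambda_0)\operatorname{dist}(\cdot,\mathbb B)^2$. The choice $h=0$ is the completion model of [1]. The term $h_0$ is a smooth form of the entrywise constraints customary in noisy completion [5]. It has a Lipschitz gradient, so it can be absorbed into the general loss of [1]. In both cases

$$0\le\lambda_0h(\mathcal X)\le q\|\mathcal X\|^2.\tag{8}$$

The lower bounds apply to the following tensors.

**Definition 3.1.** A tensor $\mathcal M$ is *$(r,s)$-spread* if $\operatorname{rank}_t\mathcal M\le r$, $\|\mathcal M\|_{\rm op}\le s$ and $\|\mathcal M\|^2\ge rs^2/50$.

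For example, this holds if every Fourier slice has rank $r$ and its nonzero singular values lie in $[s/7,s]$.

**Lemma 3.2.** For each $s>0$ there is an $(r,s)$-spread tensor with $\|\mathcal M\|_\infty\le s\sqrt{r/N}$.

*Proof.* Take a power of two $r'\in(r/2,r]$ and let $l=\lfloor n/r'\rfloor$. Form the Kronecker product of a Hadamard matrix of order $r'$ with the $l\times l$ matrix of ones, and pad it with zeros to an $n\times n$ matrix $A$. Its $r'$ nonzero singular values equal $l\sqrt{r'}$. With $w$ from Lemma 2.3, put $\mathcal M_{ijk}=sA_{ij}w_k/(5l\sqrt{r'n_3})$. Then $\|\mathcal M\|_{\rm op}\le s$ and $\|\mathcal M\|^2=r's^2/25$. The bound on the entries follows from $l\ge n/(2r')$. ∎

### B. General Concave Penalties

The first theorem shows that a signal of strength comparable to $s_*$ is missed along the whole regularization path.

**Theorem 3.1.** There is an absolute constant $c\in(0,1/4]$ with the following property. Put $\epsilon=cq^2$ and $s=\epsilon s_*$, and suppose that $s\ge\tau$ and $n\ge\log N$. Let $\Omega$ be any set with $m\ge qN/2$, and let $\mathcal M$ be $(r,s)$-spread. With probability at least $1-2N^{-7}-2e^{-m/16}$, simultaneously for all $\lambda>0$, every global minimizer $\mathcal X$ of (7) satisfies

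$$\|\mathcal X-\mathcal M\|^2>\tfrac14\|\mathcal M\|^2\ge rs^2/200.\tag{9}$$

The next theorem gives the matching upper bound. Its proof adapts the restricted strong convexity method [5], [6] and the use of subadditivity in [18]. The additional difficulty is that large singular values weaken the penalty on the rest of their slice.

**Theorem 3.2.** Assume Bernoulli sampling and $D\ge100\log^2N$. Let $h=h_0$, or let $q=1$ and $h=0$. There are $\Lambda$ and $C$, depending only on $\kappa$, such that for every $\mathcal M\in\mathbb M_r$ any global minimizer $\mathcal X$ of (7) with $\lambda=\Lambda\lambda_0$ satisfies

$$\mathbb E\|\mathcal X-\mathcal M\|^2\le C\min\{rs_*^2,\ \nu^2N\}.$$

**Remark 3.1.** For linear $\psi$, and in particular for TNN, we have $s_*=\tau$. The bound is then the usual rate $r\tau^2=\nu^2rnn_3/q$. Now fix $q$ and take a nested penalty with $s_*/\tau\to\infty$. On the tensor of Lemma 3.2 with $s=\epsilon s_*$, the relative error of TNN tends to zero. With high probability, that of TNNR exceeds $1/2$ for every $\lambda$.

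### C. Power Penalties and the Inertial Algorithm

Let $\phi(t)=t^a$ and $\psi(t)=t^b$ with $0<a,b<1$. The choice $\rho=\rho_1=\rho_2=t^p$ gives $a=p^2$ and $b=p$. Solving (5) yields

$$s_*^2=\tau^2(D/r)^{2(1-b)/(2-ab)}.\tag{10}$$

**Definition 3.2.** Let $1\le K\le D/\log N$. The set $\Omega$ is *$K$-regular* if $m\ge qN/2$, each horizontal or lateral slice contains at most $2d$ of its points, and each tube contains at most $KL$.

We recall the algorithm of [1] for $\rho(t)=t^p$ and $f(\mathcal X)=\|P(\mathcal X-\mathcal Y)\|^2$. With $\Delta_t=\mathcal X^t-\mathcal X^{t-1}$, the iterate $\mathcal X^{t+1}$ minimizes

$$\lambda\sum_{k,i}w_i^{k,t}\,\sigma_i^k(\mathcal X)^p+\langle\nabla f(\mathcal X^t+\theta_2^t\Delta_t),\mathcal X\rangle+\frac{\mu^t}2\|\mathcal X-\mathcal X^t-\theta_1^t\Delta_t\|^2.\tag{11}$$

The weights are $w_i^{k,t}=p^2\,T_k(\mathcal X^t)^{p-1}\sigma_i^k(\mathcal X^t)^{p(p-1)}$. A zero singular value receives the weight $+\infty$, and we use the convention $\infty\cdot0=0$.

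**Assumption 3.2.** The sequence $\mu^t>0$ is nonincreasing, $\theta_1^t\ge0$, and $0\le\theta_2^t\le1/2$. For some $\varepsilon_0>0$ and all $t$,

$$\mu^t\theta_1^t\ge2\theta_2^t,\qquad\mu^t(1-\theta_1^t-\theta_1^{t+1}-\varepsilon_0)\ge2(1-\theta_2^t).$$

Since $\nabla f$ has Lipschitz constant $2$, this covers the parameters allowed by [1, Assumption 3.4].

**Theorem 3.3.** Let $\phi(t)=t^a$ and $\psi(t)=t^b$ with $0<a,b<1$, and let $\Omega$ be $K$-regular. Put $s=\epsilon\min\{s_*,\nu\sqrt{N/r}\}$ with $\epsilon>0$. Let $\mathcal M$ be $(r,s)$-spread with $\|P\mathcal M\|^2\le2qrs^2$. With probability at least $1-2N^{-7}-2e^{-m/16}$, the following hold for all $\lambda>0$.

(i) If $\epsilon$ is small enough in terms of $a,b,K$, then every global minimizer of (7) satisfies (9).

(ii) Let $a=p^2$, $b=p$ and $h=0$. If $\epsilon$ is small enough in terms of $p,q$, then every accumulation point of (11), run under Assumption 3.2 from $\mathcal X^{-1}=\mathcal X^0=P\mathcal Y$, satisfies (9).

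Regularity implies $m\le2qN$. Hence the tensor of Lemma 3.2 meets the hypotheses, and it belongs to $\mathbb M_r$ when $\epsilon\le1$.

### D. Risk Analysis

Under Bernoulli sampling, define

$$\mathfrak R=\inf_{\widehat{\mathcal X}}\ \sup_{\mathcal M\in\mathbb M_r}\mathbb E\|\widehat{\mathcal X}-\mathcal M\|^2.$$

The infimum runs over the estimators that return a global minimizer of (7) for some $\lambda>0$, where $\lambda$ may depend on the data.

**Corollary 3.1.** Assume the hypotheses of Theorem 3.2.

(i) We have $\mathfrak R\asymp rs_*^2$, with constants depending only on $q$ and $\kappa$.

(ii) Let $\phi(t)=t^a$ and $\psi(t)=t^b$ with $0<a,b<1$. Suppose that $n_3\le3$ or $qn_3\ge100\log N$. Then, with constants depending only on $a,b,\kappa$,

$$\mathfrak R\asymp\min\Big\{\nu^2N,\ \frac{\nu^2rnn_3}{q}\Big(\frac Dr\Big)^{\frac{2(1-b)}{2-ab}}\Big\}.$$

Both lower bounds also hold for $h=0$ and $q<1$.

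*Proof.* The upper bounds are Theorem 3.2. Part (ii) follows from Theorem 3.3(i) and Lemma 3.2, because $\Omega$ is $3$-regular with high probability (Lemma A.1). If $\epsilon s_*\ge\tau$, with $\epsilon$ as in Theorem 3.1, part (i) follows in the same way from that theorem. The test tensor lies in $\mathbb M_r$ since $r\epsilon^2s_*^2\le\epsilon^2n\tau^2\le\nu^2N$.

Suppose instead that $\epsilon s_*<\tau$. Give $\mathcal M$ independent uniform entries $\pm\nu$ on its first $r$ horizontal slices, and zeros elsewhere. Then $\mathcal M\in\mathbb M_r$. Each random entry is seen at most once, in $N(0,\nu^2)$ noise, so its Bayes risk is at least $c\nu^2$. Every estimator therefore has worst-case risk at least $c\nu^2rnn_3=cqr\tau^2\ge cq\epsilon^2rs_*^2$. ∎

The Bayes bound and Remark 3.1 also show that $r\tau^2$ is the minimax rate over $\mathbb M_r$ at fixed $q$.

**Corollary 3.2.** Fix $q,\kappa,\phi$ and $\psi$. The ratio $\mathfrak R/(r\tau^2)$ is bounded over all $n,n_3,r,\nu$ allowed in Theorem 3.2 if and only if $ct\le\psi(t)\le Ct$ for some $c,C>0$ and all $t\ge0$.

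*Proof.* By Corollary 3.1 and Lemma 3.1, the ratio is bounded exactly when $\chi$ is. Always $\chi\le\sup\ell/\inf\ell$. Conversely, take $r=n_3=1$, and let $n\to\infty$ while adjusting $\nu$ to keep $\tau$ fixed. Then $\chi\to\ell(\phi(\tau))/\inf\ell$. Now let $\tau\to0$. ∎

**Remark 3.2.** The identification $\rho=\rho_1=\rho_2$ in [1] is therefore a real restriction. For one fixed $\rho$, uniform optimality forces $\rho(t)\asymp t$, so the slope of $\rho$ cannot vanish at infinity. In contrast, a linear $\rho_2$ is optimal with every inner function, including bounded ones. A curved $\rho_2$ is also optimal if it is rescaled with the problem so that $\chi$ stays bounded.

The final theorem drops the bound on the entries and covers all stationary points, however they are found. Let $\mathbb S_\lambda$ be the set of Clarke stationary points of $F_\lambda$. It contains the stationary points in the Fréchet and limiting senses.

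**Theorem 3.4.** Let $h=0$ and $n_3\ge2$. Let $\rho=\rho_1=\rho_2$ be concave and continuously differentiable on $[0,\infty)$, with $\rho(0)=0$ and $\rho'>0$. Suppose that $\rho(t)\to\infty$ and $\rho'(t)\to0$ as $t\to\infty$. Then for every $\Omega$,

$$\sup_{\operatorname{rank}_t\mathcal M=1}\ \mathbb E\ \inf_{\lambda>0}\ \inf_{\mathcal X\in\mathbb S_\lambda}\|\mathcal X-\mathcal M\|^2\ \ge\ \Big(1-\frac1{n_3}\Big)\nu^2m.$$

Under full sampling, $\nu^2m$ is the risk of the unprocessed data. Truncating each Fourier slice to rank one has risk only $O(\nu^2nn_3)$ on the same tensors.

## IV. EXAMPLES

Table I evaluates Corollary 3.1(i). Its entries are analytic; we report no simulations.

**TABLE I.** Excess factor $\mathfrak R/(r\tau^2)$ at fixed $q$ and $\kappa$. Constants may depend on $\rho$.

| Layers | Excess factor |
|---|---|
| $\rho_2(t)=t$, any inner function | $\asymp1$ |
| all equal to $t^p$, $0<p<1$ | $\asymp(n/r)^{2(1-p)/(2-p^3)}$ |
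| all equal to $t^{2/3}$, as in [1] | $\asymp(n/r)^{9/23}$ |
| all equal to $\log(1+t)$, with $\tau\ge1$ | $\gtrsim n/(r\log n)$ |
| all equal to $t/(1+t)$ or to $1-e^{-t}$, with $\tau\ge1$ | $\asymp n/r$ |

The power rows follow from (10) and $qn\le D\le n$. For the last two rows, put $u=\phi(\tau)\ge\phi(1)$. Equation (5) and Lemma 3.1 give

$$\frac Dr\cdot\frac{\psi(u)}{\psi(Du)}\le\frac{s_*^2}{\tau^2}\le\frac Dr.$$

For the logarithm, use $\psi(Du)\le\log D+\psi(u)$. For a bounded function, $\psi(u)/\psi(Du)$ is bounded below. In the latter case optimally tuned TNNR has worst-case risk of order $\nu^2N$, the same as the zero estimator.

For color images, $n_3=3$. With $\rho(t)=t^{2/3}$ and expected sample size $\bar m=qN$, Corollary 3.1(ii) gives

$$\frac{\mathfrak R}N\asymp\nu^2\Big(\frac{rn}{\bar m}\Big)^{14/23},$$

whereas the error per entry of TNN is $O(\nu^2rn/\bar m)$.

These are worst-case statements about noisy data, with unspecified constants. They do not contradict the experiments of [1]. Nor do they exclude gains on tensors with few active Fourier slices, the setting of [13].

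## V. CONCLUSION

At a fixed sampling rate, the worst-case error of TNNR minimization on bounded tensors of low tubal rank is governed by equation (5). The order of the excess over the minimax rate is one when the outer function is linear, and it is $(n/r)^{9/23}$ for the function used in [1]. The convergence results of [1] therefore cannot be strengthened to a minimax optimal guarantee for the global minimizers of that model. Two questions remain open here. One is the upper bound for power penalties with missing entries and $h=0$. The other is the sharp dependence on $q$ of the lower bound for the algorithm.

## APPENDIX A
## PROOF OF THEOREM 3.1

We need three lemmas, which are also used in the later appendices.

**Lemma A.1.** (i) Suppose each horizontal or lateral slice contains at most $v$ points of $\Omega$, and each tube at most $v/\log N$. There is an absolute constant $C_0$ such that, with probability at least $1-2N^{-7}-2e^{-m/16}$,

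$$\|P\mathcal G\|_{\rm op}\le C_0\sqrt v,\qquad m/2\le\|P\mathcal G\|^2\le2m.\tag{12}$$

One may take $v=nn_3$ if $n\ge\log N$, and $v=2d$ if $\Omega$ is $K$-regular.

(ii) Under Bernoulli sampling with $D\ge100\log^2N$, the set $\Omega$ is $(D/\log N)$-regular with probability at least $1-N^{-7}$. If also $n_3\le3$ or $qn_3\ge100\log N$, it is $3$-regular with that probability.

*Proof.* (i) The real part of a Fourier slice of $P\mathcal G$ has independent centered Gaussian entries, and so does the imaginary part. Each variance is at most the number of samples in the corresponding tube. By Lemma 2.1, each part has expected spectral norm at most $C\sqrt v$. By Gaussian concentration with Lipschitz constant $\sqrt{v/\log N}$, the norm exceeds its mean by $4\sqrt v$ with probability at most $N^{-8}$. Take a union bound over the $2n_3$ parts. The second claim is the standard chi-square tail bound.

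(ii) A binomial variable exceeds a level $u$ that is at least twice its mean with probability at most $e^{-u/6}$. Apply this to slices with $u=2d$, and to tubes with $u=KL$. In each case $u\ge100\log N$, except when $n_3\le K=3$, where the tube condition is automatic. Also $\mathbb P(m<qN/2)\le e^{-qN/8}$. A union bound finishes the proof. ∎

**Lemma A.2.** If $\mathcal M$ is $(r,s)$-spread and $\|\mathcal X-\mathcal M\|\le\|\mathcal M\|/2$, then

$$\|\mathcal X\|^2\le\frac94rs^2,\qquad\frac1{n_3}\sum_k\sum_{i\le r}\min\{\sigma_i^k(\mathcal X),s\}\ge\frac{rs}{200}.$$

*Proof.* The first bound follows from $\|\mathcal M\|^2\le rs^2$. Put $y_i^k=\min\{\sigma_i^k(\mathcal X),s\}$ for $i\le r$. Truncation at $s$ is $1$-Lipschitz and fixes the singular values of $\mathcal M$. Mirsky's inequality thus gives

$$\Big(\frac1{n_3}\sum_{k}\sum_{i\le r}(y_i^k)^2\Big)^{1/2}\ge\|\mathcal M\|-\|\mathcal X-\mathcal M\|\ge\frac{\|\mathcal M\|}2.$$

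Now use $y_i^k\ge(y_i^k)^2/s$. ∎

**Lemma A.3.** If $\|\mathcal W\|\le2\nu\sqrt N$, then $\lambda_0R(\mathcal W)\le2\nu^2N$.

*Proof.* By (2), the mean of the $nn_3$ singular values of $\mathcal W$ is at most $\|\mathcal W\|/\sqrt n\le2\tau$. Jensen's inequality and (3) give

$$R(\mathcal W)\le n_3\psi(n\phi(2\tau))\le(2nn_3/D)\,\psi(D\phi(\tau)).$$

Multiply by $\lambda_0$ and use (4) and (5). ∎

**Proof of Theorem 3.1.** Work on the event (12) with $v=nn_3$, so that $\nu\|P\mathcal G\|_{\rm op}\le C_0\tau$. Suppose that $\mathcal X$ minimizes $F_\lambda$ and that $\|\mathcal X-\mathcal M\|\le\|\mathcal M\|/2$. Put $\Lambda=\lambda/\lambda_0$. We derive a contradiction.

*Step 1: $\Lambda$ is not small.* Since $\epsilon\le q/4$ and $rs_*^2\le n\tau^2$, we have $\|\mathcal M\|\le\nu\sqrt{qN}/4\le\nu\sqrt{2m}/4$. Hence $\|P\mathcal Y\|\le2\nu\sqrt N$, and

$$\|P(\mathcal X-\mathcal Y)\|\ge\nu\sqrt{m/2}-\|\mathcal M\|/2\ge\nu\sqrt m/2.$$

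Lemma A.3 and (8) now give

$$q\nu^2N/8\le F_\lambda(\mathcal X)\le F_\lambda(P\mathcal Y)\le6\Lambda\nu^2N.$$

Thus $\Lambda\ge q/48$.

*Step 2: two competitors.* Write $T_k=T_k(\mathcal X)$ and $T_*=r\phi(s)$. Let $J$ be the set of $k$ with $T_k>0$ and $\ell(T_k)<\ell(T_*)/2$, and let $I$ be its complement. Both sets are closed under conjugation. By minimality,

$$F_\lambda(\mathcal X)\le\tfrac12F_\lambda(0)+\tfrac12F_\lambda(2\mathcal X_J).$$

When the squares are expanded, the terms $\langle P\mathcal Y,\mathcal X_J\rangle$ cancel. With (8) and Lemma A.2 we obtain

$$\begin{aligned}\lambda\big[R(\mathcal X)-\tfrac12R(2\mathcal X_J)\big]&\le2\langle P\mathcal Y,\mathcal X_I\rangle+2(1+\Lambda)\|\mathcal X\|^2\\&\le2C_0\tau\|\mathcal X_I\|_*+8(1+\Lambda)rs^2.\end{aligned}\tag{13}$$

We compare both sides of (13) with

$$\Sigma=\frac1{n_3}\Big(\sum_{k\in I}\sum_{i=1}^n\min\{\sigma_i^k,s\}+|J|\,rs\Big).$$

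Lemma A.2 shows that $\Sigma\ge rs/200$.

*Step 3: the left side.* Let $k\in I$. Since $\phi(t)\ge\phi(s)\min\{t,s\}/s$,

$$\psi(T_k)\ge\tfrac12\ell(T_*)T_k\ge\frac{\psi(T_*)}{2rs}\sum_i\min\{\sigma_i^k,s\}.$$

Let $k\in J$, and let $t\mapsto e+gt$ be a supporting line of $\psi$ at $T_k$. Then $e\ge\psi(0)=0$, so $g\le\ell(T_k)<\ell(T_*)/2$. Evaluating the line at $T_*$ gives $e\ge\psi(T_*)-gT_*\ge\psi(T_*)/2$. Since $T_k(2\mathcal X)\le2T_k$,

$$\psi(T_k)-\tfrac12\psi(T_k(2\mathcal X))\ge(e+gT_k)-\tfrac12(e+2gT_k)=\frac e2\ge\frac{\psi(T_*)}4.$$

Summing over $k$ and using (6), the left side of (13) is at least

$$\frac{\lambda n_3\psi(T_*)}{4rs}\,\Sigma\ge\tfrac14\Lambda qs_*\Sigma.$$

*Step 4: the right side.* The inequality $t\le\min\{t,s\}+t^2/s$ gives

$$\|\mathcal X_I\|_*\le\Sigma+\|\mathcal X\|^2/s\le\Sigma+\tfrac94rs.$$

Since $\tau\le s$ and $rs\le200\Sigma$, the right side of (13) is at most $C(1+\Lambda)s\Sigma$, with $C$ absolute.

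Steps 3 and 4 give $\Lambda q\le4C\epsilon(1+\Lambda)$. Step 1 gives $(1+\Lambda)/\Lambda\le49/q$. Hence $q^2\le196C\epsilon$, which is false for $\epsilon=cq^2$ with $c$ small. ∎

## APPENDIX B
## PROOF OF THEOREM 3.2

Constants in this appendix depend only on $\kappa$. Let $\Pi$ be the projection onto $\mathbb B$, which clips each entry.

**Lemma B.1.** Under the hypotheses of Theorem 3.2 there is $C_1$ such that, with probability at least $1-C/N$, all $\mathcal X$ satisfy

$$q\|\Pi\mathcal X-\mathcal M\|^2\le\|P(\mathcal X-\mathcal M)\|^2+2C_1q\tau\|\mathcal X-\mathcal M\|_*+q\tau^2.$$

*Proof.* Let $\delta_e$ be the indicator of $e\in\Omega$, and put $f_e(t)=(\Pi(\mathcal M_e+t)-\mathcal M_e)^2$. This function is $4\kappa\nu$-Lipschitz, and $f_e(t)\le\min\{t^2,4\kappa^2\nu^2\}$. It suffices to show that

$$\xi:=\sup_{\mathcal E}\Big[\sum_e(q-\delta_e)f_e(\mathcal E_e)-2C_1q\tau\|\mathcal E\|_*\Big]\le q\tau^2$$

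with the stated probability. Clearly $\xi\ge0$. For $C_1\ge1$, the supremum may be restricted to $\|\mathcal E\|_*\le B_0:=4\kappa^2\nu N$, because $\tau\ge\nu$.

Symmetrize with independent signs, and apply Lemma 2.2 conditionally on $\Omega$. Then use Jensen's inequality to replace each sign by $\sqrt{\pi/2}$ times a standard normal variable. Together with (2), this gives

$$\mathbb E\xi\le2\,\mathbb E\sup_{\|\mathcal E\|_*\le B_0}\Big[\sum_e\eta_e\delta_ef_e(\mathcal E_e)-C_1q\tau\|\mathcal E\|_*\Big]\le2B_0\,\mathbb E\big(6\kappa\nu\|P\mathcal G\|_{\rm op}-C_1q\tau\big)_+.$$

Take $C_1\ge9\kappa C_0$. By Lemma A.1 and (4), the last variable vanishes outside an event of probability $CN^{-7}$. Also $\mathbb E\|P\mathcal G\|_{\rm op}^2\le n_3N\le N^2$. The Cauchy–Schwarz inequality gives $\mathbb E\xi\le C\nu^2/N$. Since $q\tau^2\ge\nu^2$, Markov's inequality finishes the proof. ∎

**Proof of Theorem 3.2.** Let $\Lambda\ge1$ and $\mathcal E=\mathcal X-\mathcal M$. For either choice of $h$ in the theorem, $F_\lambda(\mathcal X)\le F_\lambda(0)$ implies

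$$\lambda R(\mathcal X)\le\|P\mathcal Y\|^2,\qquad\|\mathcal X\|\le\kappa\nu\sqrt N+2\|P\mathcal Y\|/\sqrt q.\tag{14}$$

Since $\mathbb E\|P\mathcal Y\|^4\le C(q\nu^2N)^2$, we get $\mathbb E\|\mathcal E\|^4\le C(\nu^2N)^2$. This proves the bound $C\nu^2N$. It also shows that an event of probability $C/N$ contributes at most $C\nu^2\sqrt N\le C\tau^2$ to the risk.

We may therefore assume that $\Omega$ is regular, that (12) holds with $v=2d$, and that the conclusion of Lemma B.1 holds. Then $\|P\mathcal Y\|^2\le C_2q\nu^2N$ for some $C_2$. By (14) and (4), $\|\mathcal X\|^2\le Cn\tau^2$.

*Step 1: reduction to slices.* The inequality $F_\lambda(\mathcal X)\le F_\lambda(\mathcal M)$ reads

$$\|P\mathcal E\|^2+\lambda h(\mathcal X)\le2\nu\langle P\mathcal G,\mathcal E\rangle+\lambda\big(R(\mathcal M)-R(\mathcal X)\big).$$

If $h=h_0$, then $\frac q2\|\mathcal E\|^2\le q\|\Pi\mathcal X-\mathcal M\|^2+\lambda h(\mathcal X)$, and Lemma B.1 applies. If $q=1$, then $P\mathcal E=\mathcal E$. In both cases there is $C_3\ge1$, independent of $\Lambda$, with

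$$\tfrac12\|\mathcal E\|^2\le\tau^2+C_3\tau\|\mathcal E\|_*+\frac{\Lambda\omega}{n_3}\big(R(\mathcal M)-R(\mathcal X)\big).$$

Equivalently, $\frac14\|\mathcal E\|^2\le\tau^2+n_3^{-1}\sum_k\Theta_k$, where

$$\Theta_k=C_3\tau\|\bar E^{(k)}\|_*-\tfrac14\|\bar E^{(k)}\|^2+\Lambda\omega\big[\psi(T_k(\mathcal M))-\psi(T_k(\mathcal X))\big].$$

We fix $\Lambda=\max\{2C_2,4C_3^2\}$.

For a given $k$, write

$$x_i=\sigma_i^k(\mathcal X),\qquad\delta=\|\bar E^{(k)}\|,\qquad H=\sum_{i\le r}\phi(x_i),\qquad U=\sum_{i>r}\phi(x_i).$$

Weyl's inequality gives $\sigma_{i+r}(\bar E^{(k)})\le x_i$, so $\|\bar E^{(k)}\|_*\le\sqrt{2r}\,\delta+\sum_{i>r}x_i$. Mirsky's inequality gives $\sum_{i>r}x_i^2\le\delta^2$. Hence $\Theta_k\le\Theta_k'+\Theta_k''$, where

$$\Theta_k'=C_3\tau\sqrt{2r}\,\delta-\tfrac18\delta^2+\Lambda\omega\big[\psi(T_k(\mathcal M))-\psi(H)\big],$$

$$\Theta_k''=\sum_{i>r}\big(C_3\tau x_i-\tfrac18x_i^2\big)-\Lambda\omega\big[\psi(H+U)-\psi(H)\big].$$

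*Step 2: the leading singular values.* Subadditivity, followed by the inequalities of Jensen and Mirsky, gives

$$\psi(T_k(\mathcal M))-\psi(H)\le\psi\Big(\sum_{i\le r}\phi\big(|x_i-\sigma_i^k(\mathcal M)|\big)\Big)\le\psi\big(r\phi(\delta/\sqrt r)\big).$$

By (6) and $\tau\le s_*$, it follows that $\Theta_k'\le C\sqrt r\,s_*\delta-\delta^2/8+\Lambda rs_*^2\le Crs_*^2$.

*Step 3: the remaining singular values.* Put $T_0=D\phi(\tau)$ and $\vartheta=\min\{1,U/T_0\}$. Recall that $\omega\psi(T_0)=D\tau^2$. Call the slice *saturated* if $\psi(H)>\psi(T_0)/2$.

If $D<n$, then $L=1$, and (14) and (4) give $\omega R(\mathcal X)\le C_2D\tau^2/\Lambda\le\omega\psi(T_0)/2$. In that case no slice is saturated, and $U<T_0$.

For every $x\ge0$, (3) gives

$$C_3\tau x-\tfrac18x^2\le2C_3^2\tau^2\min\{1,x/\tau\}\le2C_3^2\tau^2\min\{1,\phi(x)/\phi(\tau)\}.$$

The sum in $\Theta_k''$ is therefore at most $2C_3^2\tau^2\min\{n,U/\phi(\tau)\}$. This equals $2C_3^2\vartheta D\tau^2$, both when $D=n$ and when $D<n$. By concavity and monotonicity,

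$$\psi(H+U)-\psi(H)\ge\vartheta\big[\psi(H+T_0)-\psi(H)\big]\ge\vartheta\big[\psi(T_0)-\psi(H)\big].$$

For an unsaturated slice we conclude that $\Theta_k''\le(2C_3^2-\Lambda/2)\vartheta D\tau^2\le0$.

For a saturated slice we have $D=n$ and $\Theta_k''\le2C_3^2n\tau^2$. Since $H\le r\phi(\|\bar X^{(k)}\|/\sqrt r)$, Lemma 3.1 gives

$$\tfrac12n\tau^2<\omega\psi(H)\le\sqrt r\,s_*\big(\sqrt n\,\tau+\|\bar X^{(k)}\|\big).$$

Squaring yields $n\tau^2\le8rs_*^2\big(1+\|\bar X^{(k)}\|^2/(n\tau^2)\big)$. Averaging over all slices,

$$\frac1{n_3}\sum_k\Theta_k''\le Crs_*^2\Big(1+\frac{\|\mathcal X\|^2}{n\tau^2}\Big)\le Crs_*^2.$$

Together with Steps 1 and 2, this proves $\|\mathcal E\|^2\le Crs_*^2$. ∎

## APPENDIX C
## PROOF OF THEOREM 3.3

Here $\phi(t)=t^a$, $\psi(t)=t^b$, the set $\Omega$ is $K$-regular, and $Q=q\nu^2N$. By (4) and (5), $Q=\lambda_0L(D\tau^a)^b$.

The first lemma interpolates arbitrary data with a small penalty. Its proof uses random sampling in the manner of Maurey [23].

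**Lemma C.1.** For every $\mathcal U$ supported on $\Omega$ there is $\mathcal W$ with

$$P\mathcal W=\mathcal U,\qquad q\|\mathcal W\|^2\le9\|\mathcal U\|^2,\qquad\lambda_0R(\mathcal W)\le CQ\big(\|\mathcal U\|^2/Q\big)^{ab/2},$$

where $C$ depends only on $a,b,K$.

*Proof.* Let $D'=\lceil32D\rceil$ and $L'=\lceil32KL\rceil$. Independently draw uniform vectors $g_1,\dots,g_{D'}\in\{\pm1\}^n$ and uniform frequencies $k_1,\dots,k_{L'}\in\mathbb Z_{n_3}$. Put

$$A=\frac1{D'}\sum_lg_lg_l^T,\qquad\zeta(t)=\frac1{L'}\sum_l\cos\frac{2\pi k_lt}{n_3},\qquad\mathcal V_{ijt}=\sum_{i',t'}A_{ii'}\,\zeta(t-t')\,\mathcal U_{i'jt'}.$$

Then $\mathcal V$ has at most $2L'$ nonzero Fourier slices, each of rank at most $D'$.

We have $A_{ii}=1$. For fixed $i$, the other entries $A_{ii'}$ are centered and uncorrelated, with variance $1/D'$. For any vector $u$, the sum $\sum_{t'}\zeta(t-t')u_{t'}$ has mean $u_t$. By Parseval's identity its variance is at most $\|u\|^2/L'$. Therefore

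$$\mathbb E(\mathcal V-\mathcal U)_{ijt}^2\le\frac{\|\mathcal U(i,j,:)\|^2}{L'}+\frac{\|\mathcal U(:,j,t)\|^2}{D'}+\frac{\|\mathcal U(:,j,:)\|^2}{D'L'}.$$

A column $(:,j,t)$ contains at most $\min\{n,2d\}\le2D$ samples. Summing over $\Omega$ gives

$$\mathbb E\|P\mathcal V-\mathcal U\|^2\le\Big(\frac{KL}{L'}+\frac{2D}{D'}+\frac{2d}{D'L'}\Big)\|\mathcal U\|^2\le\tfrac18\|\mathcal U\|^2.$$

Summing over all entries instead, and using $L\ge qn_3$, $D\ge qn$ and $LD=qnn_3$, gives $q\,\mathbb E\|\mathcal V-\mathcal U\|^2\le\frac18\|\mathcal U\|^2$. Adding the two bounds, we find a realization with

$$\|P\mathcal V-\mathcal U\|\le\tfrac12\|\mathcal U\|,\qquad\sqrt q\,\|\mathcal V\|\le\tfrac32\|\mathcal U\|.$$

Arrange its nonzero singular values in a $2L'\times D'$ array, one slice per row, padded with zeros. By (2) and (4), the mean entry is at most $\tau\|\mathcal V\|/(\nu\sqrt N)$. Jensen's inequality gives $\lambda_0R(\mathcal V)\le CQ(\|\mathcal U\|^2/Q)^{ab/2}$.

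Repeat the construction on the residual $\mathcal U-P\mathcal V$, and continue indefinitely. Let $\mathcal W$ be the sum of the resulting tensors. The residual at least halves at each stage, and $R$ is continuous and subadditive by Rotfel'd's inequality. Summing the geometric series proves the lemma. ∎

**Lemma C.2.** Let $B\ge1$, let $\mathcal M$ be as in Theorem 3.3, and let (12) hold with $v=2d$. Suppose that $\mathcal X$ and $\lambda>0$ satisfy

$$\lambda R(\mathcal X)+\|P(\mathcal X-\mathcal Y)\|^2\le B(\lambda/\lambda_0)Q,\tag{15}$$

$$\lambda R(\mathcal X)\le B\big(\|P\mathcal M\|^2+\nu|\langle P\mathcal G,\mathcal X\rangle|\big).\tag{16}$$

If $\epsilon$ is small enough in terms of $a,b,B$, then $\|\mathcal X-\mathcal M\|>\|\mathcal M\|/2$.

*Proof.* Suppose not. Constants below depend on $a,b,B$, and $\epsilon\le1$. Put $u_k=(rs)^{-1}\sum_{i\le r}\min\{\sigma_i^k,s\}\le1$. By (3), $\psi(T_k(\mathcal X))\ge u_k\psi(r\phi(s))$. Lemma A.2 and (6) then give

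$$\lambda_0R(\mathcal X)\ge\frac{qrss_*}{200}\ge\frac{qrs^2}{200\epsilon}.\tag{17}$$

We next bound the noise term. For a fixed slice let

$$t=\frac1D\sum_i(\sigma_i^k/\tau)^a,\qquad z=\frac1D\sum_i\sigma_i^k/\tau,\qquad e=\frac1D\sum_i(\sigma_i^k/\tau)^2.$$

Summing $t^b$, $z$ and $e$ over the slices and multiplying by $Q/L$ gives $\lambda_0R(\mathcal X)$, $q\tau\|\mathcal X\|_*$ and $q\|\mathcal X\|^2$, respectively.

Hölder's inequality gives $z^{2-a}\le te^{1-a}$. If $e<\sqrt\epsilon\,z$, it follows that $z\le\epsilon^{(1-a)/2}t$. In this case also $z\le C$. Indeed, for $D=n$ we have $z^2\le e<z$. For $D<n$ we have $L=1$, so (15) gives $t^b\le B$. Thus $z=z^{1-b}z^b\le C\epsilon^\gamma t^b$, where $\gamma=(1-a)b/2$.

Every slice therefore satisfies $z\le C\epsilon^\gamma t^b+\epsilon^{-1/2}e$. By (2), (4), (12) and Lemma A.2,

$$\nu|\langle P\mathcal G,\mathcal X\rangle|\le Cq\tau\|\mathcal X\|_*\le C\epsilon^\gamma\lambda_0R(\mathcal X)+C\epsilon^{-1/2}qrs^2.\tag{18}$$

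Since $\lambda_0R(\mathcal X)\le BQ$ and $qrs^2\le\epsilon^2Q$, the right side of (18) is at most $C\epsilon^\gamma Q$. Moreover, $Q/4\le\nu^2\|P\mathcal G\|^2\le4Q$ and $\|P\mathcal M\|^2\le2\epsilon^2Q$. For small $\epsilon$ it follows that $\nu\langle P\mathcal G,\mathcal Y-\mathcal X\rangle\ge Q/8$. By Cauchy–Schwarz, $\|P(\mathcal Y-\mathcal X)\|^2\ge Q/256$. Then (15) gives $\lambda\ge\lambda_0/(256B)$.

Insert this bound and (18) into (16), and absorb the term containing $\epsilon^\gamma$. The result is $\lambda_0R(\mathcal X)\le C\epsilon^{-1/2}qrs^2$. This contradicts (17) for small $\epsilon$. ∎

The descent argument in the next lemma is that of [1]. We include it because $t^p$ does not satisfy the smoothness assumption made there.

**Lemma C.3.** Let $a=p^2$, $b=p$ and $h=0$. Run (11) under Assumption 3.2 with $\mathcal X^{-1}=\mathcal X^0$. The iterates are bounded, and every accumulation point $\mathcal X$ satisfies

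$$F_\lambda(\mathcal X)\le F_\lambda(\mathcal X^0),\qquad\lambda p^3R(\mathcal X)\le2\langle P(\mathcal Y-\mathcal X),\mathcal X\rangle.$$

*Proof.* The objective (11) is finite at $\mathcal X^t$, so singular values with infinite weight remain zero. Applying concavity twice to the others gives

$$R(\mathcal X^{t+1})-R(\mathcal X^t)\le\sum_{k,i}w_i^{k,t}\big[\sigma_i^k(\mathcal X^{t+1})^p-\sigma_i^k(\mathcal X^t)^p\big].$$

Let $\mathcal Z^t=\mathcal X^t+\theta_2^t\Delta_t$. Since $f$ is convex with $2$-Lipschitz gradient,

$$f(\mathcal X^{t+1})-f(\mathcal X^t)\le\langle\nabla f(\mathcal Z^t),\Delta_{t+1}\rangle+\|\Delta_{t+1}-\theta_2^t\Delta_t\|^2.$$

Comparing the values of (11) at $\mathcal X^{t+1}$ and $\mathcal X^t$ now yields

$$\begin{aligned}F_\lambda(\mathcal X^{t+1})-F_\lambda(\mathcal X^t)&\le\big(1-\tfrac{\mu^t}2\big)\|\Delta_{t+1}\|^2+(\mu^t\theta_1^t-2\theta_2^t)\langle\Delta_t,\Delta_{t+1}\rangle+(\theta_2^t)^2\|\Delta_t\|^2\\&\le\big(1-\theta_2^t-\tfrac{\mu^t}2(1-\theta_1^t)\big)\|\Delta_{t+1}\|^2+\tfrac{\mu^t\theta_1^t}2\|\Delta_t\|^2.\end{aligned}$$

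By Assumption 3.2, the quantity $F_\lambda(\mathcal X^t)+\frac12\mu^t\theta_1^t\|\Delta_t\|^2$ decreases by at least $\frac12\varepsilon_0\mu^t\|\Delta_{t+1}\|^2$ at step $t$, and $\mu^t\ge1$. This proves the first inequality and shows that $\Delta_t\to0$. The iterates are bounded because $R$ is coercive.

Next evaluate (11) at $u\mathcal X^{t+1}$ and differentiate at $u=1$:

$$\lambda p\sum_{k,i}w_i^{k,t}\sigma_i^k(\mathcal X^{t+1})^p=-\big\langle\nabla f(\mathcal Z^t)+\mu^t(\Delta_{t+1}-\theta_1^t\Delta_t),\ \mathcal X^{t+1}\big\rangle.$$

Along a subsequence converging to $\mathcal X$, the right side tends to $2\langle P(\mathcal Y-\mathcal X),\mathcal X\rangle$. All terms on the left are nonnegative. Those with $\sigma_i^k(\mathcal X)>0$ converge, and their limits add up to $\lambda p^3R(\mathcal X)$. ∎

**Proof of Theorem 3.3.** Work on the event (12) with $v=2d$, and let $\epsilon\le1/2$. Then $\|P\mathcal Y\|^2\le CQ$ and $\|P\mathcal Y\|\le2\nu\sqrt N$. By Lemma C.2, it suffices to verify (15) and (16).

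(i) Apply Lemma C.1 to $\mathcal U=P\mathcal Y$. The inequality $F_\lambda(\mathcal X)\le F_\lambda(\mathcal W)$ and (8) give (15), with $B$ depending on $a,b,K$. The inequality $F_\lambda(\mathcal X)\le F_\lambda(0)$ gives

$$\lambda R(\mathcal X)\le2\langle P\mathcal Y,\mathcal X\rangle-\|P\mathcal X\|^2\le\|P\mathcal M\|^2+2\nu\langle P\mathcal G,\mathcal X\rangle,$$

which is (16) for $B\ge2$.

(ii) Lemmas C.3 and A.3 give $F_\lambda(\mathcal X)\le\lambda R(P\mathcal Y)\le(2/q)(\lambda/\lambda_0)Q$. Lemma C.3 also gives

$$\lambda p^3R(\mathcal X)\le\tfrac12\|P\mathcal M\|^2+2\nu\langle P\mathcal G,\mathcal X\rangle.$$

Both conditions hold with $B=\max\{2/q,2/p^3\}$. ∎

## APPENDIX D
## PROOF OF THEOREM 3.4

Let $A$ be the $n\times n$ matrix with all entries $1/n$, and let $J=\{2,\dots,n_3\}$. Fix $u>0$. For $S>0$, define a real tensor $\mathcal M_S$ of tubal rank one by

$$\bar M_S^{(1)}=2u\sqrt{n_3}\,A,\qquad\bar M_S^{(k)}=SA\quad(k\in J).$$

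Fix $\mathcal G$, and suppose that $\mathcal X\in\mathbb S_\lambda$ with $\|\mathcal X-\mathcal M_S\|\le u$. Each Fourier slice of $\mathcal X$ is then within $u\sqrt{n_3}$ of that of $\mathcal M_S$. Put $\mathcal V=2P(\mathcal Y-\mathcal X)$, so that $\|\mathcal V\|\le2(u+\nu\|\mathcal G\|)$. The function $R$ is Lipschitz, and stationarity says that $\mathcal V/\lambda$ is a convex combination of limits of gradients of $R$ at points tending to $\mathcal X$.

*The first slice bounds $\lambda$.* At a point where $R$ is differentiable, scaling the first Fourier slice shows that

$$\langle\nabla R(\mathcal X),\mathcal X_{\{1\}}\rangle=\psi'(T_1(\mathcal X))\sum_i\sigma_i^1\phi'(\sigma_i^1).$$

The right side is continuous in $\mathcal X$, so the identity persists with $\mathcal V/\lambda$ in place of the gradient. The slice $\bar X^{(1)}$ lies in a compact set that excludes $0$ and does not depend on $S$. On that set the right side is at least some $e_0>0$. Since $\|\mathcal X_{\{1\}}\|\le3u$, we obtain

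$$\lambda\le6u(u+\nu\|\mathcal G\|)/e_0.$$

*The other slices are almost unpenalized.* For large $S$ and $k\in J$, we have $T_k\ge\phi(S-2u\sqrt{n_3})$ in a neighborhood of $\mathcal X$. Each $T_k$ is Lipschitz because $\phi'(0)<\infty$. Hence

$$\|\mathcal V_J\|\le C\lambda\,\psi'\big(\phi(S-2u\sqrt{n_3})\big),$$

where $C$ depends only on $n$, $n_3$ and $\rho$. As $S\to\infty$, this bound tends to zero uniformly over the pairs $(\lambda,\mathcal X)$ under consideration.

Finally,

$$\|\mathcal X-\mathcal M_S\|\ge\|(P(\mathcal X-\mathcal M_S))_J\|\ge\nu\|(P\mathcal G)_J\|-\tfrac12\|\mathcal V_J\|.$$

For each fixed $\mathcal G$ we have thus shown that

$$\liminf_{S\to\infty}\ \inf_{\lambda>0}\ \inf_{\mathcal X\in\mathbb S_\lambda}\|\mathcal X-\mathcal M_S\|\ge\min\{u,\ \nu\|(P\mathcal G)_J\|\}.$$

Square this inequality, apply Fatou's lemma, and let $u\to\infty$. The projection onto the first Fourier slice averages each tube, so $\mathbb E\|(P\mathcal G)_J\|^2=m-m/n_3$. ∎
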